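# A short proof and a correction of the ACCM identifiability conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analytic cross-correlation minimization (ACCM) performs joint blind source separation using the eigenvectors of one covariance matrix. Its identifiability theorem concerns pre-whitened datasets, exact covariances, and uncorrelated source component vectors (SCVs). Eigenvectors with repeated eigenvalues are discarded, and the rest are assumed to be grouped by SCV. For two or more SCVs in this setting, we obtain a necessary and sufficient condition from a single formula, which writes the ACCM cost as a weighted sum of squares. The published condition, that every SCV has a unique eigenvalue, is necessary as stated. It is sufficient exactly when, for each SCV, the eigenvectors of its unique eigenvalues have no common zero entry. The original proof needs this proviso but does not state it, and we show by counterexample that it cannot be removed.**

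***Index Terms*—Joint Blind Source Separation, Identifiability, Multiset Canonical Correlation Analysis.**

## I. Introduction

Joint blind source separation (JBSS) recovers the sources of several datasets by using the dependence between them. Correlation alone is often enough, as in Gaussian independent vector analysis [2] and multiset canonical correlation analysis (MCCA) [3], [4]. Vía et al. [5] determined when second-order statistics identify the JBSS model. A particular estimator may need more than this, and so requires its own analysis.

Gabrielson, Akhonda, Lehmann, and Adali [1] introduced the non-iterative estimator ACCM. Their Theorem 1 states that, for pre-whitened data with exact statistics and uncorrelated source component vectors (SCVs), ACCM recovers the demixing matrices if and only if the following holds:

**(U)** Every SCV covariance has an eigenvalue that occurs only once among the eigenvalues of all the SCV covariances.

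Their proof relates the full eigenvector matrices of the data and the sources, restricts this relation to one dataset, and finds the rank of a quadratic form. Repeated eigenvalues are then handled as a second case.

In this paper, we check the eigenvectors by a one-line expectation and substitute them into the cost. The result is a sum of squares, from which both directions are read off together. The calculation also shows that the "if" direction, taken literally, is false, because the relevant eigenvectors may all vanish on one dataset. We therefore prove the exact criterion, under the assumptions of [1] and for at least two SCVs. It gives the published equivalence for every such model in which that equivalence is true.

Section II sets up the model. Section III defines the estimator, proves the theorem, and gives the counterexample. Section IV compares the proof with earlier work, Section V treats variants of the estimator, and Section VI concludes.

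## II. JBSS Problem Formulation

Consider $K$ datasets, each a mixture of $N\ge 2$ real sources with zero mean and unit variance (for $N=1$ there is nothing to separate):

$$\mathbf{x}^{[k]}=\mathbf{A}^{[k]}\mathbf{s}^{[k]}=\sum_{n=1}^{N}\mathbf{a}_n^{[k]}s_n^{[k]}\in\mathbb{R}^N,\qquad k=1,\dots,K. \tag{1}$$

The $n$th SCV is $\mathbf{s}_n=[s_n^{[1]},\dots,s_n^{[K]}]^\top$, with covariance $\mathbf{C}_{\mathbf{s}_n}$. The diagonal matrix $\mathbf{D}_\mathbf{s}$ lists all $NK$ eigenvalues of $\mathbf{C}_{\mathbf{s}_1},\dots,\mathbf{C}_{\mathbf{s}_N}$ with multiplicity. An eigenvalue is *unique* if it is listed once.

Stacking the datasets gives $\mathbf{x}\in\mathbb{R}^{NK}$, with covariance $\mathbf{C}_\mathbf{x}$. For any $\mathbf{v}\in\mathbb{R}^{NK}$, we write $\mathbf{v}^{[k]}\in\mathbb{R}^N$ for its $k$th block.

The assumptions are those of [1, Theorem 1]:

- **(A1)** The SCVs are uncorrelated: $\mathrm{E}\{\mathbf{s}_m\mathbf{s}_n^\top\}=\mathbf{0}$ for $m\ne n$.
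- **(A2)** The datasets are pre-whitened. With (A1), this gives $\mathbf{A}^{[k]}\mathbf{A}^{[k]\top}=\mathbf{I}$, so $\mathbf{a}_1^{[k]},\dots,\mathbf{a}_N^{[k]}$ form an orthonormal basis.
- **(A3)** $\mathbf{C}_\mathbf{x}$ is known exactly.

## III. Identifiability from a Sum of Squares

### A. The ACCM estimator

We take the estimator analyzed in [1, Sections IV.A and IV.B]. It keeps one unit eigenvector for each non-repeated eigenvalue of $\mathbf{C}_\mathbf{x}$ and discards the other eigenvectors.

The kept vectors are sorted into groups $\mathcal{V}_1,\dots,\mathcal{V}_N$. A vector $\mathbf{v}$ belongs to $\mathcal{V}_m$ when its source coordinates $\mathbf{a}_n^{[k]\top}\mathbf{v}^{[k]}$ vanish for all $n\neq m$ and all $k$. The proof below shows that every kept vector has a group. As in the proof in [1], the sorting is taken as given.

The $n$th row of the demixing matrix $\mathbf{W}^{[k]}$ is a unit vector minimizing the cost [1, Eq. (8)]

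$$\mathcal{J}_n^{[k]}(\mathbf{w})=\sum_{m\ne n}\ \sum_{\mathbf{v}\in\mathcal{V}_m}\big(\mathbf{w}^\top\mathbf{v}^{[k]}\big)^2. \tag{2}$$

We say that ACCM *identifies the sources* if every choice of minimizers gives $\mathbf{W}^{[k]}=\mathbf{A}^{[k]\top}$ for all $k$, up to scaling and permutation of the rows.

### B. Identifiability conditions

Let $\mathcal{U}_m\subset\mathbb{R}^K$ contain one unit eigenvector of $\mathbf{C}_{\mathbf{s}_m}$ for each of its eigenvalues that is unique in $\mathbf{D}_\mathbf{s}$. Condition (U) says that no $\mathcal{U}_m$ is empty. Define the weights

$$d_m^{[k]}=\sum_{\mathbf{u}\in\mathcal{U}_m}u_k^2 .$$

***Theorem 1 (exact ACCM identifiability conditions):*** Assume (A1)–(A3) and $N\ge2$. The estimator of Section III.A identifies the sources if and only if $d_m^{[k]}>0$ for all $m$ and $k$. Equivalently, for all $m$ and $k$, some eigenvalue of $\mathbf{C}_{\mathbf{s}_m}$ is unique in $\mathbf{D}_\mathbf{s}$ and has an eigenvector with nonzero $k$th entry.

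*Proof:* Given $\mathbf{C}_{\mathbf{s}_m}\mathbf{u}=\lambda\mathbf{u}$, define $\mathbf{v}$ by $\mathbf{v}^{[k]}=u_k\,\mathbf{a}_m^{[k]}$. Then $\mathbf{x}^\top\mathbf{v}=\mathbf{s}_m^\top\mathbf{u}$ by (1) and (A2), so (A1) gives

$$(\mathbf{C}_\mathbf{x}\mathbf{v})^{[k]}=\mathrm{E}\{\mathbf{x}^{[k]}\mathbf{s}_m^\top\}\,\mathbf{u}=(\mathbf{C}_{\mathbf{s}_m}\mathbf{u})_k\,\mathbf{a}_m^{[k]}=\lambda\,\mathbf{v}^{[k]}. \tag{3}$$

By (A2), orthonormal eigenbases of the $N$ matrices $\mathbf{C}_{\mathbf{s}_m}$ yield $NK$ orthonormal vectors $\mathbf{v}$, hence a full eigenbasis of $\mathbf{C}_\mathbf{x}$. Up to sign, $\mathcal{V}_m$ therefore consists of the vectors built from $\mathbf{u}\in\mathcal{U}_m$, and (2) becomes

$$\boxed{\ \mathcal{J}_n^{[k]}(\mathbf{w})=\sum_{m\ne n}d_m^{[k]}\,\big(\mathbf{w}^\top\mathbf{a}_m^{[k]}\big)^2.\ } \tag{4}$$

The minimum is $0$, attained at $\mathbf{a}_n^{[k]}$. If all weights are positive, a unit minimizer is orthogonal to every $\mathbf{a}_m^{[k]}$ with $m\neq n$, so it equals $\pm\mathbf{a}_n^{[k]}$. If some $d_m^{[k]}=0$, then for any $n\ne m$ the vector $(\mathbf{a}_n^{[k]}+\mathbf{a}_m^{[k]})/\sqrt2$ is also a minimizer, and it mixes two sources. ∎

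The statements in [1] are recovered as follows.

1. *Necessity of (U) holds as published.* If $\mathcal{U}_m$ is empty, then $d_m^{[k]}=0$.
2. *If all eigenvalues in $\mathbf{D}_\mathbf{s}$ are distinct, ACCM identifies the sources.* Each $\mathcal{U}_m$ is then an orthonormal basis of $\mathbb{R}^K$, so every weight is $1$. This is the first case treated in [1].
3. *In general, (U) is sufficient exactly when no $\mathcal{U}_m$ has an entry at which all its vectors vanish.* One vector without zero entries in each $\mathcal{U}_m$ is enough.

The proviso in item 3 is also needed by the argument in [1]. That argument concludes that the quadratic form (2) has rank $N-1$ because it is built from multiples of $N-1$ orthonormal vectors. Once some eigenvectors have been discarded, all remaining multiples of one of these vectors may be zero.

### C. A counterexample to sufficiency of (U) alone

Take $N=2$ and $K=5$. Let $\mathbf{1}$ be the all-ones vector, $\mathbf{p}=[1,1,-1,-1,0]^\top$, and $\mathbf{q}=[1,-1,1,-1,0]^\top$. For $\rho\in\{0,\tfrac12\}$, set

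$$\mathbf{C}_{\mathbf{s}_n}=(1-\rho)\,\mathbf{I}+\rho\,\mathbf{1}\mathbf{1}^\top+\frac{n}{20}\big(\mathbf{p}\mathbf{p}^\top-\mathbf{q}\mathbf{q}^\top\big),\qquad n=1,2. \tag{5}$$

The diagonal entries are $1$. Since $\mathbf{1},\mathbf{p},\mathbf{q}$ are mutually orthogonal, the eigenvalues are

$$1+4\rho,\qquad 1-\rho\ \text{ (twice)},\qquad 1-\rho\pm n/5 .$$

These are positive, so (5) defines valid SCV covariances. The first three eigenvalues are shared by the two SCVs. The last two are unique in $\mathbf{D}_\mathbf{s}$, so (U) holds. Their eigenvectors are $\mathbf{p}$ and $\mathbf{q}$, however, so $d_1^{[5]}=d_2^{[5]}=0$. Both costs for the fifth dataset vanish identically, and ACCM does not identify the sources.

For $\rho=\tfrac12$, every correlation within an SCV is at least $0.3$. Requiring each SCV to be correlated across all datasets therefore does not make (U) sufficient.

For $\rho=0$, the fifth dataset is white and uncorrelated with the others, so $\mathbf{C}_\mathbf{x}$ is the same for every orthogonal $\mathbf{A}^{[5]}$. No estimator based on $\mathbf{C}_\mathbf{x}$ can then identify $\mathbf{A}^{[5]}$. Thus (U) is insufficient however ACCM sorts, selects, or discards eigenvectors.

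## IV. Relationship to Other Identifiability Proofs

The form of the eigenvectors in (3) is known. In [1] it is derived from the relation $\mathbf{P}_{\rm opt}\mathbf{V}_\mathbf{x}=\mathbf{V}_\mathbf{s}$ between the eigenvector matrices of the data and the sources. Earlier, Hasija et al. [6, proof of Theorem 2] derived it by an orthogonal similarity and a permutation. They also used the vanishing blocks of an eigenvector to detect the datasets in which a component is uncorrelated with the rest, which is the mechanism of our example with $\rho=0$.

Recovery results for MCCA with distinct leading eigenvalues are due to Li et al. [3] and, for a model of shared sources plus noise, Richard et al. [7]. The computation (3) itself is the standard fact from principal component analysis that the covariance of a vector with one of its principal components is proportional to the corresponding eigenvector.

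Our simplification has two parts. First, checking the eigenvectors directly removes the $NK\times NK$ matrix $\mathbf{P}_{\rm opt}$, the two eigenvector matrices, and their restriction to one dataset [1, Eqs. (6) and (9)]. Second, formula (4) replaces the rank argument and the separate case for repeated eigenvalues, since discarding an eigenvector only removes a term from each weight of its SCV. The same formula supplies an explicit wrong minimizer for the converse. The only outside result used is the spectral theorem for real symmetric matrices.

## V. Discussion

Formula (4) also settles three variants of the estimator under the same assumptions. None of these remarks is needed for Theorem 1.

*One eigenvector per SCV.* The implementation in [1, Section IV.D] uses only $N$ eigenvectors. If one is taken from each $\mathcal{V}_m$, then (4) holds with $d_m^{[k]}=u_k^2$ for the selected $\mathbf{u}\in\mathcal{U}_m$. The sources are then identified exactly when no selected $\mathbf{u}$ has a zero entry. Like [1, Theorem 1], this makes no claim about the greedy search that performs the selection.

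*A weaker meaning of "unique".* One may also keep an orthonormal eigenbasis for each eigenvalue that repeats within one SCV but belongs to no other. Its eigenvectors are linear combinations of vectors (3) with the same $m$, so they still have the form $\mathbf{v}^{[k]}=u_k\mathbf{a}_m^{[k]}$. Theorem 1 and its proof hold with $\mathcal{U}_m$ enlarged accordingly.

*Final orthogonalization.* The last step in [1] replaces $\mathbf{W}^{[k]}$ by its orthogonal polar factor. This leaves a correct solution unchanged, and it does not rescue identifiability when $d_m^{[k]}=0$. To see this, take the wrong minimizer from the proof as row $n$, and take the true vectors as the other rows. Then $\mathbf{W}^{[k]}\mathbf{A}^{[k]}$ is the identity except in rows and columns $n,m$, where it equals

$$\begin{bmatrix}1/\sqrt2&1/\sqrt2\\0&1\end{bmatrix}=\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad\theta=\frac{\pi}{8}.$$

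The first factor is positive definite, so the second is the polar factor, and it still mixes the two sources.

## VI. Conclusion

For pre-whitened datasets with exact covariances and at least two uncorrelated SCVs, the ACCM cost built from correctly grouped eigenvectors is the sum of squares (4). The estimator identifies the sources precisely when all the weights are positive. This proves the necessity of the published eigenvalue condition, and proves its sufficiency wherever that is true: each SCV must have, for every dataset, a unique eigenvalue whose eigenvector is nonzero on that dataset.
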